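\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Broadcast Rate of Index Coding Problems with Symmetric Neighboring Interference: Exact for Most Parameters and Within $7/6$ for All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single unicast index coding problem (SUICP) with symmetric neighboring interference (SNI), each of $K$ receivers wants its own message and knows all the others, except the $U$ that precede it and the $D\ge U$ that follow it in cyclic order. Vaddi and Rajan gave an upperbound on the broadcast rate and showed that it is tight in three special settings. We give an explicit upperbound $R^*$ that never exceeds their bound or its later refinement. Vector linear codes approach it over every finite field. We also prove lowerbounds that hold for all codes, including nonlinear ones. They show that $R^*$ is the exact broadcast rate under any one of three arithmetic conditions. For every sufficiently large $K$, these conditions cover more than $90\%$ of the pairs $(D,U)$. They include all problems with $U=D$ and all problems with $K(D-U)\ge(D+1)^2$. For all parameters, $R^*$ is at most $7/6$ times the broadcast rate. Outside the three conditions, the exact rate remains open in general.
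\end{abstract}

\section{Introduction and Background}
\label{sec1}
Index coding was introduced by Birk and Kol \cite{BK}. A transmitter holds messages $x_0,\dots,x_{K-1}$ of $t$ bits each and broadcasts a function of them over a noiseless channel. In a single unicast index coding problem (SUICP), receiver $k$ must recover $x_k$ from the broadcast and from a subset of the other messages, its side-information. The side-information graph has an edge from $k$ to $j$ when receiver $k$ knows $x_j$. If $\beta_t$ is the least number of broadcast bits, the broadcast rate is $\beta=\inf_t\beta_t/t$ and the capacity is $1/\beta$.

\subsection{Single unicast index coding problem with symmetric neighboring interference}
In the $(K,D,U)$ SUICP-SNI, where $0\le U\le D$ and $U+D<K$, receiver $k$ knows every message except $x_{k-U},\dots,x_{k+D}$. Message indices are read modulo $K$. The problem arises in topological interference management \cite{TIM}. We write
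\[
d=D+1,\quad u=U+1,\quad c=K-u,\quad s=c-d,
\]
so that receiver $k$ knows $x_{k+d},\dots,x_{k+c}$. If $s=-1$, there is no side-information and $\beta=K$. We assume $s\ge0$ from now on.

\subsection{Review of the known bounds}
Maleki, Cadambe and Jafar \cite{MCJ} proved that $\beta\ge D+1$, and that this is tight as $K\to\infty$. The rate is known for $U=D=1$ \cite{BKL} and for $U=\gcd(K,D+1)-1$ \cite{VR1}. Bhavana and Krishnan \cite{BhK} settled the problems with $U=D$ whose interference graph is circular perfect.

For arbitrary parameters, Vaddi and Rajan \cite{VR2} proved that $\beta\le R_{airm}$, where
\[
R_{airm}=\min\{d+a/b:\ \gcd(bK,bd+a)\ge bu\}
\]
over integers $a\ge0$, $b\ge1$. In \cite{VR3} they refined this to
\begin{equation}\label{old}
\beta\le\min\{R_{airm},\ l_2,\ D+U+1\},
\end{equation}
where $l_2$ is the least $d+a+b$ with $a,b\ge0$ and $\gcd(K+a,d+a+b)\ge u+a$.

\subsection{Review of toric surfaces and Seshadri constants}
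\label{rev}
Let $s>0$, let $\mathbb F$ be a finite field, and work over its algebraic closure $\overline{\mathbb F}$. The triangle $\Delta$ with vertices $(0,0)$, $(d/K,1)$, $(c/K,1)$ defines a projective toric surface $\mathcal X$ and an ample $\mathbb Q$-divisor $H$ with $H^2=s/K$. Let $\xi,\eta$ be the torus coordinates. Let $\pi$ be the blowup of $\mathcal X$ at $e=(1,1)$, with exceptional curve $E$. We use three standard facts, valid in every characteristic; see \cite{Ful}, \cite[Sec.~2]{GGK1} and \cite[Sec.~5.1]{Laz}.
\begin{enumerate}
\item If $K\mid N$, the sections of $NH$ are the Laurent polynomials with exponents in $N\Delta$. The zero divisor of a section avoids the torus-fixed points exactly when all three vertices of $N\Delta$ occur as exponents.
\item The closure of a curve $f(\xi,\eta)=0$ is numerically equivalent to $\sigma H$, where $\sigma$ is least such that a translate of $\sigma\Delta$ contains the exponents $(i,j)$ of $f$. Explicitly,
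\begin{equation}\label{sigma}
\sigma s=\max(Ki-cj)+\max(dj-Ki)+s\max j .
\end{equation}
\item The Seshadri constant is $\varepsilon=\inf H\cdot C/\operatorname{mult}_eC$, taken over irreducible curves $C$ through $e$. The class $\pi^*H-\rho E$ is ample for $0<\rho<\varepsilon$.
\end{enumerate}

\subsection{Contributions}
\begin{itemize}
\item We give an explicit upperbound $R^*(K,D,U)$, approached by vector linear codes over every finite field. It never exceeds the bound \eqref{old} (Theorem~\ref{compare}).
\item We prove lowerbounds for arbitrary codes, and obtain $\beta=R^*$ under three explicit conditions (Theorem~\ref{main}). For all large $K$, these cover more than $90\%$ of the pairs $(D,U)$ (Theorem~\ref{density}).
\item We prove that $R^*\le\frac76\beta$ for all parameters (Theorem~\ref{ratio}).
\end{itemize}

Section~\ref{sec2} constructs the codes and Section~\ref{sec3} proves the lowerbounds. Section~\ref{sec4} combines them and gives an algorithm for $R^*$. Section~\ref{sec5} derives the properties of $R^*$, and Section~\ref{sec6} concludes.

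\section{Vector Linear Index Codes of SUICP-SNI: Achievability Results}
\label{sec2}

\begin{definition}\label{def1}
Let $I=[d/K,c/K]$, and let $p/q$ be the fraction of least denominator in $I$. Let $p_1/q_1<p/q<p_2/q_2$ be its Farey parents, so that $p=p_1+p_2$, $q=q_1+q_2$ and $pq_1-p_1q=p_2q-pq_2=1$. Both parents lie outside $I$. The \emph{width} of a reduced fraction $p'/q'\in[0,1]\setminus I$ is
\[
w(p'/q')=\max\{q'c-p'K,\ p'K-q'd\}.
\]
Define
\begin{align*}
W&=\min\{q_1c-p_1K,\ p_2K-q_2d\},\\
V&=\max\{q_1d-p_1K,\ p_2K-q_2c\},\\
n&=\lfloor K/d\rfloor,\qquad \Lambda=\min\{K,(n+1)u\}/n,
\end{align*}
and let $\psi(y)=\min\{y,Ks/y\}$ for $y>0$.
\end{definition}
Thus $W$ is the smaller width of the two parents. Also $\Lambda<K$, because $n=1$ forces $2u<K$.

The first lemma uses the usual fractional covers by cycles and by cliques.

\begin{lemma}\label{cover}
Over every finite field there are linear codes of rate at most $K-K/q$ and of rate $K/n$.
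\end{lemma}
\begin{proof}
Since $qd\le pK\le qc$, the number $pK$ is a sum of $q$ integers in $[d,c]$. So the side-information graph has a cycle of some length $l\le q$. Its $K$ translates cover each vertex $l$ times. Split each message into $l$ parts, and serve each translate with $l-1$ sums of consecutive parts. The rate is $K-K/l$.

The set $\{0,d,\dots,(n-1)d\}$ is a clique. Split each message into $n$ parts and send one sum for each translate of the clique. The rate is $K/n$.
\end{proof}

The next construction adapts the classical correspondence between line bundles on curves and periodic difference operators \cite{vMM,BNR}.

\begin{theorem}\label{curve}
Let $s>0$ and let $\rho$ be rational with $0<\rho<\varepsilon$. There is a vector linear code over $\mathbb F$ of rate at most $K(1-\rho)$.
\end{theorem}
\begin{proof}
\emph{Step 1: a curve.} Choose a multiple $N$ of $K$ such that $m=N\rho$ is an integer and $N\pi^*H-mE$ is very ample. By Bertini's theorem \cite[II.8.18, III.7.9]{Har}, a general member $\Gamma$ of this system is smooth and irreducible, avoids the torus-fixed points, and meets $E$ in $m$ distinct points $Q_1,\dots,Q_m$. At these points $\xi=\eta=1$. The equation $f$ of $\Gamma$ is irreducible with Newton polygon $N\Delta$. Hence the function $\xi$ has degree $N$ on $\Gamma$. Write $\operatorname{div}\xi=Z-\Pi$, with $Z$ and $\Pi$ effective and disjoint.

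Let $v$ be the valuation at a point of $\Gamma$. Since $f=0$ on $\Gamma$, the form $iv(\xi)+jv(\eta)$ attains its minimum on $N\Delta$ at more than one point. So it is zero, or it is minimal along an edge. It follows that $v(\eta^{-1})$ equals $(d/K)v(\xi)$ when $v(\xi)>0$, equals $(c/K)v(\xi)$ when $v(\xi)<0$, and is nonnegative otherwise. Therefore $(d/K)Z$ and $(c/K)\Pi$ are integral, and
\begin{equation}\label{div}
\operatorname{div}\eta^{-1}\ge (d/K)Z-(c/K)\Pi .
\end{equation}

\emph{Step 2: spaces of functions.} Put $\delta=\gcd(K,d)$. The divisor $(\delta/K)Z$ is integral. Split it into $\delta$ effective divisors of degree $N/K$. Adding these in cyclic order gives divisors $Z_k$, $k\in\mathbb Z$, with $Z_0=0$, with $Z_{k+1}-Z_k$ effective of degree $N/K$, and with
\[
Z_{k+K}=Z_k+Z,\qquad Z_{k+d}=Z_k+(d/K)Z .
\]
Construct $\Pi_k$ in the same way from $\Pi$ and $c$.

Let $g$ be the genus of $\Gamma$. The effective classes form a proper closed subset of the irreducible variety $\operatorname{Pic}^{g-1}(\Gamma)$. So there is a divisor $F$ of degree $g-1$, supported away from the $Q_i$, such that $F-Z_k+\Pi_k$ has no nonzero section for $0\le k<K$. Since $Z\sim\Pi$, the same holds for all $k$.

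For $k\le l$, let $L_{k,l}$ be the Riemann--Roch space of $F-Z_k+\Pi_l$. This divisor dominates the nonspecial divisor $F-Z_k+\Pi_k$, so $\dim L_{k,l}=(l-k)N/K$. For $k\le i\le l$ we have $L_{k,i}\cap L_{i,l}=L_{i,i}=0$. Thus, with $S_k=L_{k,k+1}$,
\[
L_{k,l}=S_k\oplus\dots\oplus S_{l-1}.
\]
We have $\xi S_k=S_{k+K}$, and \eqref{div} gives
\begin{equation}\label{rec}
\eta^{-1}S_k\subseteq L_{k+d,k+c+1}=S_{k+d}\oplus\dots\oplus S_{k+c}.
\end{equation}

\emph{Step 3: the code.} Choose bases of the $S_k$ compatible with multiplication by $\xi$. Let $\Phi_k$ be the $(N/K)\times m$ matrix of values of the $k$th basis at the $Q_i$. Since $\xi=\eta=1$ there, $\Phi_{k+K}=\Phi_k$. By \eqref{rec}, there are square matrices $A_{k,j}$ with
\[
\Phi_k=\sum_{j=d}^{c}A_{k,j}\Phi_{k+j}.
\]
For large $l$, evaluation at the $Q_i$ maps $L_{0,l}$ onto $\overline{\mathbb F}^{\,m}$. So the $N\times m$ matrix obtained by stacking $\Phi_0,\dots,\Phi_{K-1}$ has rank $m$. Its columns lie in the kernel of the map
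\[
(x_k)_k\mapsto\Big(x_k-\sum_{j=d}^{c}A_{k,j}x_{k+j}\Big)_k ,
\]
where each $x_k$ has $N/K$ symbols. This map therefore has rank at most $N-m$, and its value can be broadcast with $N-m$ symbols. Receiver $k$ reads $x_k$ from the $k$th block. The rate is at most $K(N-m)/N=K(1-\rho)$. The coefficients lie in a finite extension of $\mathbb F$, and a linear code over that extension is a vector linear code over $\mathbb F$.
\end{proof}

\begin{lemma}\label{sesh}
Let $s>0$. Then $K\varepsilon\ge\psi(w)$ for every width $w$. If $(n+1)u\le K$, then also $K\varepsilon\ge\psi(K-\Lambda)$.
\end{lemma}
\begin{proof}
Let $C\equiv\sigma H$ be an irreducible curve of multiplicity $m\ge1$ at $e$. Then $H\cdot C/m=\sigma s/(Km)$. Any other irreducible curve $C'$, of multiplicity $m'$ at $e$, satisfies $\sigma H\cdot C'=C\cdot C'\ge mm'$. Hence
\[
K\varepsilon\ge\min\{\sigma s/m,\ Km/\sigma\}=\psi(\sigma s/m).
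\]
The curve $1-\xi^{p'}\eta^{q'}=0$ is irreducible with $m=1$, and \eqref{sigma} gives $\sigma s=w(p'/q')$. This proves the first claim.

For the second, put $y_1=\xi\eta$, $y_2=\eta$ and
\[
f=1-y_1y_2\sum_{\substack{i,j\ge0\\ i+j<n}}(1-y_1)^i(1-y_2)^j .
\]
The sum is the Taylor polynomial of $1/(y_1y_2)$ of degree $n-1$ at $e$, so $f$ has multiplicity $n$ there. In the variables $\xi,\eta$, its Newton polygon has vertices $(0,0)$, $(1,n+1)$, $(n,n+1)$, with coefficients $\pm1$. This triangle (a segment if $n=1$) has a primitive edge. It is therefore not a nontrivial Minkowski sum of lattice polygons, and $f$ is irreducible. Since $(n+1)u\le K<(n+1)d$, equation \eqref{sigma} gives
\[
\sigma s=(n+1)d-K+(n+1)s=n(K-\Lambda).\qedhere
\]
\end{proof}

\begin{remark}
Up to a monomial change of variables, $f$ belongs to the family of curves of Gonz\'alez Anaya, Gonz\'alez and Karu \cite{GGK1}. In \cite{GGK2} they map the regions of triangles in which such curves have nonpositive self-intersection. The regions in Section~\ref{sec5} are closely related to theirs.
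\end{remark}

\section{Lowerbounds on the Broadcast Rate: Converse Results}
\label{sec3}
We use entropy inequalities, in the manner of \cite{BKL}. Fix any code with $t$-bit messages and an $\ell$-bit broadcast. Some broadcast word comes from at least $2^{Kt-\ell}$ message tuples. Let $(X_k)$ be uniform on those tuples. Then $X_k$ is a function of $X_{k+d},\dots,X_{k+c}$. With $\mathsf H$ denoting entropy in bits, define for $S,T\subseteq\mathbb Z_K$
\[
h(S)=\frac1{Kt}\sum_{r\in\mathbb Z_K}\mathsf H(X_{S+r}),\quad h(S\mid T)=h(S\cup T)-h(T).
\]
The function $h$ is nondecreasing, submodular and translation invariant, and $h(S)\le|S|$. Put $\mu=h(\mathbb Z_K)$. Since $\ell/t\ge K-\mu$, an upperbound on $\mu$ valid for all codes gives a lowerbound on $\beta$.

Starting from $S$, repeatedly add any $k$ for which $k+d,\dots,k+c$ are already present. We say that $S$ \emph{determines} every subset $T$ of the resulting set. In that case $h(T\mid S)=0$ and $h(\cdot\mid S)\le h(\cdot\mid T)$.

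The first lemma is an instance of the acyclic subgraph bound of \cite{BBJK}.

\begin{lemma}\label{acyc}
If $w$ is a width, any $w$ consecutive residues determine $\mathbb Z_K$. Hence $\beta\ge K-w$.
\end{lemma}
\begin{proof}
Let $w=w(p'/q')$. Every undetermined vertex has an undetermined out-neighbor. So if one exists, there are integers $k_0,k_1,\dots$, with steps in $[d,c]$, that avoid the given residues. The increments of $k_{iq'}-ip'K$ all lie in $[1,w]$ or all lie in $[-w,-1]$. Such a sequence meets every block of $w$ consecutive residues, a contradiction.
\end{proof}

\begin{lemma}\label{blocks}
$\beta\ge\Lambda$.
\end{lemma}
\begin{proof}
Let $h^*(S)=|S|+h(\mathbb Z_K\setminus S)-\mu$. This function is submodular and nondecreasing, with $h^*(\emptyset)=0$ and $h^*(\mathbb Z_K)=K-\mu$. Adding $k$ to a subset of $\{k-U,\dots,k+D\}\setminus\{k\}$ increases $h^*$ by exactly $1$.

Put $L=K/(n+1)<d$ and $\omega=\min\{u,L\}$. Let $J_i$ be the set of integers in $[iL,iL+\omega)$. Modulo $K$, the sets $J_0,\dots,J_n$ are disjoint and $J_{n+1}=J_0$. Their union $J$ has $\min\{K,(n+1)u\}=n\Lambda$ elements. Give $k\in J_i$ the level $k-iL$, and order $J$ by level, breaking ties arbitrarily. Let $\delta_k$ be the increase in $h^*$ when $k$ is added to all its predecessors in $J$.

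Now build $J_i\cup J_{i+1}$ in this order, and let $k\in J_i$. Its predecessors in $J_i$ have the form $k-j$ with $0<j<u$. Its predecessors in $J_{i+1}$ have the form $k+j$ with $0<j\le L<d$. So $k$ contributes exactly $1$. By submodularity, each $k\in J_{i+1}$ contributes at least $\delta_k$. Therefore
\[
h^*(J)\ge h^*(J_i\cup J_{i+1})\ge|J_i|+\sum_{k\in J_{i+1}}\delta_k .
\]
Summing over $0\le i\le n$ gives $(n+1)h^*(J)\ge n\Lambda+h^*(J)$. Hence $K-\mu\ge h^*(J)\ge\Lambda$.
\end{proof}

The next two lemmas give conditions under which the cycle cover is optimal. For integers $x\le y$, write
\[
(x,y]_i=\{x+1-id,\dots,y-id\}\bmod K .
\]
Then $(x,y+s]_i$ determines $(x,y]_{i+1}$. Put
\[
b=pK-qd,\qquad M=q_1d-p_1K,
\]
\[
P_i=(-b,0]_i,\qquad T_j=(0,js]_0 .
\]
We have $0\le b\le qs$ and $M>0$. The set $T_j$ determines $(0,(j-i)s]_i$ for $i\le j$. Consequently $P_i\cup T_j$ determines $P_{i+1}$ for $i<j$. Also $P_q=(0,b]_0\subseteq T_q$.

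Since $M+b=p_2K-q_2d=w(p_2/q_2)$, we have $P_{q_2}=(M,M+b]_0$. By Lemma~\ref{acyc}, the set $(0,M]_0\cup P_{q_2}$ determines $\mathbb Z_K$. Thus
\begin{equation}\label{window}
\mu\le M+h(P_{q_2}\mid(0,M]_0),\qquad M+\frac{q_1b}{q}=\frac Kq .
\end{equation}

\begin{lemma}\label{flux}
If $qs\le V$, then $\beta\ge K-K/q$.
\end{lemma}
\begin{proof}
The relabeling $k\mapsto-k$ exchanges $U$ and $D$, and exchanges the two terms in $V$. The argument below does not use $U\le D$, so we may assume $qs\le M$. Let
\[
v_i=h(P_i\mid T_i),\qquad \gamma_i=h(P_i\mid P_{i+1}\cup T_{i+1}),
\]
and let $\tau_k=h(P_{q-k}\mid T_q)$. Then $v_0\le b$ and $\tau_0=0$. By the chain rule,
\begin{equation}\label{tele}
v_i\ge h(P_i\mid T_{i+1})=\gamma_i+v_{i+1}.
\end{equation}
For $1\le k\le q$, the chain rule also gives
\[
\tau_k-\tau_{k-1}=h(P_{q-k}\mid P_{q-k+1}\cup T_q).
\]
Fix $0\le i\le q-k$ and put $j=q-k-i$. Translation by $-jd$ takes $P_i$, $P_{i+1}$, $T_{i+1}$ to $P_{q-k}$, $P_{q-k+1}$, $(0,(i+1)s]_j$. The last set is determined by $T_q$, because $i+1\le q-j$. Hence $\tau_k-\tau_{k-1}\le\gamma_i$.

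Sum \eqref{tele} over $0\le i\le q-k$ and use $v_{q-k+1}\ge\tau_{k-1}$. This gives
\[
b\ge(q-k+1)(\tau_k-\tau_{k-1})+\tau_{k-1}.
\]
If $\tau_{k-1}\le(k-1)b/q$, it follows that
\[
(q-k+1)\tau_k\le b+\frac{(q-k)(k-1)b}{q}=(q-k+1)\frac{kb}{q}.
\]
By induction, $\tau_k\le kb/q$ for all $k\le q$. Since $T_q\subseteq(0,M]_0$, the case $k=q_1$ and \eqref{window} give $\mu\le K/q$.
\end{proof}

\begin{lemma}\label{half}
If $q=2$ and $4s\le K$, then $\beta\ge K/2$.
\end{lemma}
\begin{proof}
Here $M=d$ and $b=K-2d\le2s$. For $i\ge0$ define
\begin{align*}
\phi(i)&=h((-i,0]_1\mid T_1),\\
\kappa(i)&=h((-i,0]_0\mid(-i,0]_1\cup T_1).
\end{align*}
The chain rule gives $\phi(i)+\kappa(i)=h((-i,0]_0\mid T_1)\le i$.

Let $i,j$ be $\lfloor b/2\rfloor,\lceil b/2\rceil$ in either order. Then $i,j\le s$ and $d+i\ge\lfloor K/2\rfloor\ge2s$, so $d\ge s$. The set $(0,d]_0$ therefore contains $T_1$ and $(0,j]_0=(-b,-i]_2$, and it determines $(0,s-i]_1$. Split $P_1$ into $(-i,0]_1$ and $(-b,-i]_1$. We obtain
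\begin{align*}
&h(P_1\mid(0,d]_0)\\
&\quad\le\phi(i)+h((-b,-i]_1\mid(-b,-i]_2\cup(-i,s-i]_1)\\
&\quad=\phi(i)+\kappa(j),
\end{align*}
where the equality follows by translation. Averaging over the two orders gives $h(P_1\mid(0,d]_0)\le b/2$. Now \eqref{window} gives $\mu\le K/2$.
\end{proof}

\section{Algorithm to Find $R^*(K,D,U)$ and the Exact Broadcast Rate}
\label{sec4}

\begin{definition}
Define $R^*=R^*(K,D,U)$ by
\[
R^*=\min\Big\{K-\frac Kq,\ \frac Kn,\ K-\psi(W),\ K-\psi(K-\Lambda)\Big\}.
\]
\end{definition}

\begin{theorem}\label{main}
For every $(K,D,U)$ SUICP-SNI with $s\ge0$,
\[
\max\{K-W,\Lambda\}\le\beta\le R^* .
\]
Over every finite field, vector linear codes achieve every rate above $R^*$. Moreover, $\beta=R^*$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $W^2\le Ks$, then $\beta=K-W$.
\item[(b)] If $qs\le V$, or if $q=2$ and $4s\le K$, then $\beta=K-K/q$.
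\item[(c)] If $(n+1)u\ge K$ or $(K-\Lambda)^2\le Ks$, then $\beta=\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{cover} gives the first two terms of $R^*$. The last two equal $K$ when $s=0$. When $s>0$ they follow from Theorem~\ref{curve} and Lemma~\ref{sesh}, except for the fourth term when $(n+1)u>K$. In that case the fourth term is at least $\Lambda=K/n$, so it does not affect the minimum.

The lowerbound follows from Lemmas~\ref{acyc} and~\ref{blocks}. Since $\psi(y)=y$ when $y^2\le Ks$, the bounds meet in cases (a) and (c). In case (b) they meet by Lemmas~\ref{flux} and~\ref{half}.
\end{proof}

\begin{lemma}\label{minw}
Every width is at least $W$. Also $W=(1+\theta)K/q$, where $0\le\theta<1$ and $s\ge\theta K/(q_1q_2)$.
\end{lemma}
\begin{proof}
Put $A=pK/q-d\ge0$ and $B=c-pK/q\ge0$. Then $W=K/q+\min\{q_1B,q_2A\}$, so
\[
\theta=\frac qK\min\{q_1B,q_2A\}.
\]
The parents lie outside $I$, so $A<K/(qq_1)$ and $B<K/(qq_2)$. Hence $\theta<\min\{q_1/q_2,q_2/q_1\}\le1$. Moreover
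\[
s=A+B\ge\frac{\theta K}{q}\Big(\frac1{q_1}+\frac1{q_2}\Big)=\frac{\theta K}{q_1q_2}.
\]

If $p'/q'<d/K$, its width is $jK/q+q'B$ with $j=pq'-p'q\ge1$. For $j\ge2$ this exceeds $W$. For $j=1$ we have $q'\equiv q_1\pmod q$, so $q'\ge q_1$ and the width is at least $W$. The case $p'/q'>c/K$ is symmetric.
\end{proof}

\begin{corollary}\label{cor}
We have
\begin{equation}\label{R0}
d\le\beta\le R^*\le\max\{d,\ Ku/(K-d)\}.
\end{equation}
In particular, $\beta=D+1$ whenever $K(D-U)\ge(D+1)^2$. If $U=D$, then $\beta=R^*=K/\lfloor K/(D+1)\rfloor$.
\end{corollary}
\begin{proof}
The fraction $1/1$ has width $K-d$, so $W\le K-d$ and $\beta\ge d$. The right side of \eqref{R0} equals $K-\psi(K-d)$. It bounds $\beta$ by Theorem~\ref{curve} and Lemma~\ref{sesh} (trivially if $s=0$). If $W^2\le Ks$, then $R^*=\beta$. Otherwise $\psi(W)=Ks/W\ge\psi(K-d)$. This proves \eqref{R0}. The inequality $Ku\le d(K-d)$ is the same as $K(D-U)\ge(D+1)^2$. Finally, $U=D$ implies $(n+1)u>K$, which is case (c).
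\end{proof}

Algorithm~\ref{alg} finds $p/q$ and its parents by descending the Stern--Brocot tree. It stops after fewer than $K$ rounds, because $d/K\in I$.

\begin{algorithm}
\caption{Algorithm to find $R^*(K,D,U)$}
\label{alg}
\begin{enumerate}
\item Set $(p_1,q_1)=(0,1)$ and $(p_2,q_2)=(1,1)$.
\item Set $(p,q)=(p_1+p_2,\ q_1+q_2)$.
\item If $pK<qd$, set $(p_1,q_1)=(p,q)$ and go to Step 2.
\item If $pK>qc$, set $(p_2,q_2)=(p,q)$ and go to Step 2.
\item Compute $W,V,n,\Lambda$ and output $R^*$. Report it as exact if (a), (b) or (c) holds.
\end{enumerate}
\end{algorithm}

\begin{example}
The problems $(17,11,1)$, $(17,5,1)$ and $(71,25,1)$ are the worked examples of \cite{VR2}, with $R_{airm}=12\frac17$, $6\frac38$ and $26\frac1{30}$. By Corollary~\ref{cor}, their broadcast rates are $12$, $6$ and $26$.
\end{example}

\begin{example}
For $(71,44,23)$, the bound \eqref{old} is $68$ \cite{VR3}. The algorithm finds $p/q=7/11$ and $W=7$. Since $49\le Ks=142$, case (a) gives $\beta=64$.
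\end{example}

\begin{example}
For $(10,5,2)$ we have $p/q=2/3$, $s=1$ and $V=3$, so case (b) gives $\beta=20/3$. For $(11,3,2)$ we have $\Lambda=9/2$ and $(13/2)^2\le44$, so case (c) gives $\beta=9/2$, while $R_{airm}=11/2$.
\end{example}

\section{Properties of $R^*(K,D,U)$}
\label{sec5}

\begin{theorem}\label{compare}
$R^*\le\min\{R_{airm},\ l_2,\ D+U+1\}$.
\end{theorem}
\begin{proof}
We first show that $R^*\le iK/j$ for all positive integers $i,j$ with $ju\le K$ and $iK\ge jd$. This is clear for $i\ge j$. If $i=1$, then $j\le n$. If $i=j-1$, then $i/j\in I$, so $q\le j$. Otherwise $2\le i\le j-2$, so $i(j-i)\ge j$ and
\[
\frac{Ku}{K-d}\le\frac K{j-i}\le\frac{iK}j .
\]
The claim then follows from \eqref{R0}.

For $R_{airm}$, let $\delta=\gcd(bK,bd+a)\ge bu$, and take $j=bK/\delta$ and $i=(bd+a)/\delta$. Then $ju\le K$ and $iK/j=d+a/b$.

For $l_2$, let $\delta=\gcd(K+a,d+a+b)\ge u+a$, and take $j=(K+a)/\delta$ and $i=(d+a+b)/\delta$. Then $ju\le K$ and $d\le iK/j\le d+a+b$.

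If $s=0$ or $u=d$, then $R^*=\beta\le D+U+1$. Otherwise $u\le(d-1)s$. Then $Ku/(K-d)=u+du/(u+s)\le u+d-1$, and \eqref{R0} applies again.
\end{proof}

\begin{theorem}\label{ratio}
For all parameters, $R^*\le\frac76\beta$. More precisely, $R^*/\beta\le1+\frac1{n(n+1)}$ if $2d\le K$, and $R^*/\beta\le1+\frac1{3q-4}$ if $q\ge4$.
\end{theorem}
\begin{proof}
Put $r=R^*/\beta$. Since $u\le d$, we have $q=2$ exactly when $2d\le K$.

\emph{Case (i): $q=2$.} Here $n\ge2$. We may assume $R^*>d$ and $(n+1)u<K$, since otherwise $r=1$. From \eqref{R0} and $\beta\ge(n+1)u/n$ we get $r(K-d)/K\le n/(n+1)$. From $R^*\le K/n$ and $\beta\ge d$ we get $rd/K\le1/n$. Adding these gives $r\le1+\frac1{n(n+1)}\le\frac76$.

\emph{Case (ii): $q\ge3$.} We may assume $W^2>Ks$. Put $\lambda=q^2/(q_1q_2)\ge4$. By Lemma~\ref{minw},
\[
\psi(W)=\frac{Ks}W\ge\frac Kq\cdot\frac{\lambda\theta}{1+\theta}.
\]
Together with $R^*\le K-K/q$ and $\beta\ge K-W$, this gives
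\[
r\le\frac{\min\{q-1,\ q-\lambda\theta/(1+\theta)\}}{q-1-\theta}.
\]
For $q=3$ we have $\lambda=9/2$, and the bound is $\min\{\frac2{2-\theta},\frac3{2(1+\theta)}\}$. Its largest value is $7/6$, at $\theta=2/7$. For $q\ge4$, using $\lambda\ge4$ gives
\[
r-1\le\min\Big\{\frac{\theta}{q-1-\theta},\ \frac{(1-\theta)^2}{(1+\theta)(q-1-\theta)}\Big\}.
\]
On $[0,1]$ the first term increases and the second decreases. Both equal $1/(3q-4)\le1/8$ at $\theta=1/3$.
\end{proof}

\begin{remark}\label{fano}
The constant $7/6$ is best possible for $R^*$. For $(7,2,1)$ we have $R^*=7/2$. The seven binary sums $x_k+x_{k+3}+x_{k+4}+x_{k+5}$ span a space of dimension $3$, so $\beta=3$.
\end{remark}

\begin{theorem}\label{density}
For every sufficiently large $K$, more than $90\%$ of the pairs $(D,U)$ with $0\le U\le D$ and $U+D<K$ satisfy one of the conditions (a)--(c) of Theorem~\ref{main}.
\end{theorem}
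\begin{proof}
The conditions depend only on $\alpha=d/K$ and $\gamma=c/K$. Exchanging $U$ and $D$ preserves $\beta$ and acts as the reflection $(\alpha,\gamma)\mapsto(1-\gamma,1-\alpha)$. We work in the triangle $0<\alpha<\gamma<1$, of area $1/2$, and reflect the points with $U>D$ before testing the conditions. Let $\Sigma=\sum_{j\ge1}\varphi(j)/j^4$, where $\varphi$ is Euler's function. Then $\Sigma=\zeta(3)/\zeta(4)>1.1106$. Consider five families of regions.

1) For each reduced $p'/q'\in[0,1)$, take the region where $\alpha>p'/q'$ and $w(p'/q')^2\le Ks$. By Lemma~\ref{minw}, condition (a) holds there. In the coordinates $(x,y)=q'^2(\alpha-p'/q',\gamma-p'/q')$, the region is $0<x\le y-y^2$. With their reflections, these regions have total area $\Sigma/3>0.3702$.

2) For each reduced $p/q\in(0,1)$ with $q\ge3$, put $(x,y)=q^2(p/q-\alpha,\gamma-p/q)$ and $\nu=q_1/q$. Take the region
\[
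x,y\ge0,\qquad x+y+\min\{\nu x,(1-\nu)y\}\le1 .
\]
There $\gamma-\alpha\le1/q^2$, so $p/q$ is the fraction of least denominator in $I$. The last inequality then says $qs\le V$. In these coordinates the area is $1/(2+2\nu(1-\nu))\ge2/5$. The total area is at least $\frac25(\Sigma-\frac{17}{16})>0.0192$.

3) For each $n\ge2$, take the square where $u/K$ and $d/K$ both lie in $(\frac1{n+1},\frac1n]$. Condition (c) holds there. The total area is $\sum_{n\ge2}\frac1{n^2(n+1)^2}=\frac{\pi^2}3-\frac{13}4>0.0398$.

4) Take the part of the region $q=2$, $4s\le K$ that lies outside the square with $n=2$. It consists of two right triangles with legs $1/12$, of total area $1/144>0.0069$.

5) For $2\le n\le5$, take the triangle in the coordinates $(d/K,u/K)$ with vertices
\[
\big(\tfrac1{n+1},\tfrac1{n+1}\big),\ \big(\tfrac1{n+1},\tfrac n{(n+1)^2}\big),\ \big(\tfrac1{n+1}+\tfrac{n-1}{n^2(n+1)},\tfrac1{n+1}\big).
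\]
The inequality $(K-(n+1)u/n)^2\le Ks$ holds at these vertices and defines a convex set in these coordinates. So (c) holds in the interior. With reflections, the total area is $\sum_{n=2}^5\frac{n-1}{n^2(n+1)^3}>0.0149$.

At the rational points of each region, $\beta/K$ is a fixed affine function of $(\alpha,\gamma)$. Two regions with different functions cannot share an open set, so they overlap in area zero. The same function occurs twice only in family 2 with equal $q$, or in family 4 and the square with $n=2$. Those regions are disjoint by construction.

The union therefore has area at least $0.451$, and finitely many of the regions already have area greater than $0.45$. Counting the points of the grid of mesh $1/K$ in them proves the theorem.
\end{proof}

Theorem~\ref{main} determines $\beta$ for $34$ of the $36$ problems with $K=37$ and $1\le U\le D\le8$ tabulated in \cite{VR2}. Corollary~\ref{cor} covers all those with $D\le5$. Table~\ref{tab} gives the rest.

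\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$D$ & $U$ & $R_{airm}$ & $\beta$\\ \hline
6 & $1,\dots,4$ & 7.4 & 7\\
6 & 5 & 7.4 & in $[7.2,\,7.202]$\\
6 & 6 & 7.4 & 7.4\\ \hline
7 & $1,2,3$ & 8.222 & 8\\
7 & $4,5$ & 9.25 & 8\\
7 & 6 & 9.25 & 8.75\\
7 & 7 & 9.25 & 9.25\\ \hline
8 & $1,\dots,5$ & 9.25 & 9\\
8 & 6 & 9.25 & in $[9,\,9.25]$\\
8 & $7,8$ & 9.25 & 9.25\\ \hline
\end{tabular}
\caption{Broadcast rates for $K=37$ and $6\le D\le8$.}
\label{tab}
\end{table}

\section{Discussion}
\label{sec6}
We have determined the broadcast rate of SUICP-SNI under conditions (a)--(c), which cover more than $90\%$ of the parameters for large $K$, and we have bounded it within a factor $7/6$ in all cases. Under these conditions, vector linear codes over any finite field approach the capacity, so nonlinear codes give no gain.

We do not have a formula for the remaining parameters, and Remark~\ref{fano} shows that $R^*$ is not always the answer there. The proof of Theorem~\ref{curve} also gives no explicit bound on the vector dimension. Finally, we do not know whether Lemma~\ref{half} extends to $q\ge3$ under the condition $q^2s\le K$.

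\end{document}
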